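# The Turning of the Solution Path in Well-Conditioned, Sign-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A quadratic function of $n$ non-negative variables is minimized while its linear term moves along a line. If the Hessian is within $\varepsilon\le 1/2$ of the identity in spectral norm, the total turning of the solution path is $\Theta(\sqrt n)\,2^{\Theta(\varepsilon^2n)}$ in the worst case. We prove both bounds. As a consequence, a linear program of any size which carries the parameter on its right-hand side, and whose objective gap bounds its distance from the path, may need exponentially large shadow prices. Wolfe's side condition avoids this cost.

## 1. INTRODUCTION

The "turning" of a polygonal path is the sum of the changes in its velocity at its corners. We study it for the path traced by the long form of Wolfe's simplex method for quadratic programming [1]. It bears on several questions.

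*Linear formulation.* Wolfe's "equivalent linear program" carries a side condition which forbids certain pairs of variables to be basic together. The turning measures exactly, in the sense of Theorem 2 below, the cost of doing without it.

*Regression.* In non-negative least squares, the turning measures how much the sensitivity of the fit fluctuates as the observations move along a line. One might expect it to be small for nearly orthonormal regressors.

*Curvature.* Within a constant factor, it is the total curvature of the graph of the path.

All vectors are columns, and $'$ denotes transposition. Norms are Euclidean for vectors and spectral for matrices. The operations $z^+=\max(z,0)$, $z^-=(-z)^+$ and $|z|$ act on components. Given a symmetric positive definite $n$ by $n$ matrix $C$ and vectors $q$ and $p\ne0$, let $x_\lambda$ solve, for $\lambda\ge0$,

$$\text{Minimize }\ (q+\lambda p)'x+\tfrac12x'Cx\quad\text{subject to }x\ge0. \tag{1}$$

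This is the problem of [1] with one further variable $x_0$ and the single equation $x_0=1$, the term $q'x$ being absorbed into the quadratic form. The path $x_\lambda$ is piecewise linear. If $\Delta_k$ is the jump of $dx_\lambda/d\lambda$ at the corner $\lambda_k>0$, the **turning** is

$$T=\frac1{\|p\|}\sum_k\|\Delta_k\|. \tag{2}$$

We assume throughout that

$$\|C-I\|\le\varepsilon,\qquad 0<\varepsilon\le\tfrac12, \tag{3}$$

so that the condition number of $C$ is at most 3. Let $T(n,\varepsilon)$ be the supremum of $T$ over all problems (1) in $n$ variables which satisfy (3).

**THEOREM 1.** *For all $n\ge1$ and $0<\varepsilon\le1/2$,*

$$\tfrac18\sqrt n\;2^{\varepsilon^2n/12800}\ \le\ T(n,\varepsilon)\ \le\ 80\sqrt n\;2^{1600\,\varepsilon^2n}.$$

Parametric paths with exponentially many corners were given by Murty [2], by Gärtner, Jaggi and Maria [3], and by Mairal and Yu [4]. Counting corners yields $T=O(2^n)$, but it yields no lower bound: Section 4 exhibits exponentially many corners with $T<3$. Exponential total curvature is known for a different curve, the central path of certain linear programs with very large coefficients [5].

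As for linear formulations, Mangasarian [6] showed that a single linear program solves (1) for special matrices. These include the strictly diagonally dominant ones, and hence all $C$ with $\varepsilon<1/\sqrt n$. Hempel, Goulart and Lygeros [7] showed that every continuous piecewise affine function comes from some parametric linear program. Recently it was shown that two linear programs of polynomial size suffice for any polytope with vertices of polynomial encoding length over which one can optimize in polynomial time [8].

The present result differs from these in giving an obstruction which no increase in size removes, and which persists arbitrarily near $C=I$. We know of no earlier superpolynomial lower bound on the turning under (3), and of no upper bound with the exponent $\varepsilon^2n$. The table lists the regimes given by Theorem 1.

| Distance of $C$ from $I$ | Worst-case turning |
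|---|---|
| $\varepsilon=O(1/\sqrt n)$, and only then | $\Theta(\sqrt n)$, as for $C=I$ |
| $\varepsilon=O(\sqrt{(\log n)/n})$, and only then | polynomial in $n$ |
| $\varepsilon$ fixed | $2^{\Theta(n)}$ |

## 2. PRELIMINARIES

Write $M=C-I$. The first lemma is standard.

**LEMMA 1.** *We have $x_\lambda=z_\lambda^+$, where $z_\lambda$ is the unique solution of*

$$z+Mz^+=-q-\lambda p. \tag{4}$$

*Both $z$ and $x$ are Lipschitz functions of the right-hand side, with constant 2. The path has at most $2^n$ corners, and $T\le4\cdot2^n$.*

Proof: The optimality conditions are $v=Cx+q+\lambda p\ge0$, $x\ge0$, $v'x=0$. With $z=x-v$ they become (4). The map $z\mapsto Mz^+$ has Lipschitz constant at most $1/2$, which gives existence, uniqueness and the constant 2.

On each closed orthant the left side of (4) is linear and one-to-one. So $z_\lambda$ lies in that orthant for a closed interval of $\lambda$, possibly empty, and is affine there. Every corner is the right end of such an interval, and $\|\Delta_k\|\le4\|p\|$. ∎

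If $\|a\|,\|\bar a\|\le2$, the angle between $(1,a)$ and $(1,\bar a)$ is at most $\|a-\bar a\|$, and its sine is at least $\|a-\bar a\|/5$. Thus the exterior angles of the polygon $(\lambda\|p\|,x_\lambda)$ add up to between $T/5$ and $T$.

Consider next a linear program of any size, with arbitrary real coefficients,

$$V(\lambda)=\min\{c'y:\ Dy=e^0+\lambda e^1,\ y\ge0\},$$

together with an affine map $X(y,\lambda)$ which reads off an answer. Call it **equivalent** to (1) if it has an optimal solution for each $\lambda\ge0$, and if every feasible $y$ satisfies

$$\|X(y,\lambda)-x_\lambda\|\le c'y-V(\lambda). \tag{5}$$

Beyond correctness, (5) only fixes the unit of cost. Indeed, if all optimal solutions give $X=x_\lambda$, then (5) holds after $c$ is multiplied by a large constant. This follows from Hoffman's bound [9]: the distance to the solution set of a consistent linear system is at most a constant times the violation, and the constant does not depend on the right-hand side.

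The function $V$ is convex and piecewise linear, and its slope is the shadow price of $\lambda$. Its last slope minus its first will be called the **spread** of the program.

**THEOREM 2.** *The least spread of a linear program equivalent to (1) is $\|p\|T$.*

Proof: Take optimal solutions at $\lambda_k-h$ and $\lambda_k+h$, with $h>0$ small. Their midpoint is feasible at $\lambda_k$. For it, the left side of (5) is $h\|\Delta_k\|/2$, and the right side is $h/2$ times the increase in the slope of $V$ at $\lambda_k$. Summing over $k$ shows that the spread is at least $\|p\|T$.

Conversely, write $x_\lambda=a^0+\lambda a^1+\sum_k(\lambda-\lambda_k)^+\Delta_k$. Minimize $\sum\|\Delta_k\|y_k$ subject to $y_k\ge0$ and $y_k\ge\lambda-\lambda_k$, and put $X=a^0+\lambda a^1+\sum y_k\Delta_k$. The triangle inequality gives (5), and the spread is $\sum\|\Delta_k\|$. ∎

Theorem 2 is essentially the one-variable case of the theory of control functions for differences of convex mappings [10]. The work lies in Theorem 1.

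The next lemma lets us design examples without regard to symmetry. The connection between absolute value equations and complementarity is known [11], and the use of the complementarity product as an objective goes back to Barankin and Dorfman (see [1]). We need a version which stays near the identity.

**LEMMA 2.** *Let $B$ be $N$ by $N$, with $\|B\|\le\varepsilon/3$ and $B'h^1=0$, $h^1\neq0$. Let $\xi_\lambda$ solve*

$$\xi=B|\xi|+h^0+\lambda h^1. \tag{6}$$

*Then $(\xi_\lambda^+,\xi_\lambda^-)$ is the path of a problem (1) in $2N$ variables which satisfies (3) and has $\|p\|=\sqrt2\,\|h^1\|$.*

Proof: For $x=(u,w)\ge0$ consider

$$\tfrac12\|u-w-B(u+w)-h^0-\lambda h^1\|^2+u'w .$$

This function is non-negative, and it vanishes at $(\xi_\lambda^+,\xi_\lambda^-)$. Apart from a term free of $x$, it has the form (1) with $p=(-h^1,h^1)$ and

$$x'Cx=\|x\|^2-2(u-w)'B(u+w)+\|B(u+w)\|^2 .$$

Since $\|u-w\|^2+\|u+w\|^2=2\|x\|^2$, we obtain $\|C-I\|\le2\|B\|+2\|B\|^2\le\varepsilon$. In particular, the minimizer is unique. ∎

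## 3. THE CONSTRUCTIONS

Each bound of Theorem 1 rests on a recursion. The first builds a problem in layers of about $\varepsilon^{-2}$ variables, each of which doubles our lower estimate of the turning. The second samples a given path more and more finely, each round accounting for about $\varepsilon^{-2}$ variables.

### LOWER BOUND

Let $K$ be the power of 2 with $400/\varepsilon^2\le K<800/\varepsilon^2$. Let $H$ be a Hadamard matrix of order $K$, indexed by $0,\dots,K-1$. Its entries are $\pm1$, and $\|H\|=\sqrt K$. Put

$$\varphi(s)=\sum_{r\in\{0,1,3,4\}}d_r|s-r|,\qquad (d_0,d_1,d_3,d_4)=(\tfrac12,-1,1,-\tfrac12).$$

This pulse vanishes outside $(0,4)$. It rises to $\varphi(1)=1$, falls linearly to $\varphi(3)=-1$, and returns to zero.

*Initiation.* Let $f^0$ be the $K$-vector $(\lambda-1,0,\dots,0)'$.

*Recursion.* For $l=1,\dots,L$ and $g=0,\dots,K-1$, put

$$s^l=4K\,Hf^{l-1},\qquad f^l_g=\varphi(s^l_g-4g). \tag{7}$$

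*Termination.* With $\alpha_l=(2K^2)^{1-l}$, let $\xi$ have the $4KL$ components

$$\xi^l_{g,r}=\alpha_l\,(s^l_g-4g-r),\qquad r\in\{0,1,3,4\}. \tag{8}$$

We shall see that Lemma 2 applies to $\xi$. It yields a problem in $8KL$ variables.

### UPPER BOUND

Here a problem (1) satisfying (3) is given. Suppose that $\|p\|=1$, that $\varepsilon\le1/40$, and that $z_\lambda$ never has two vanishing components. These restrictions are removed in Section 5. Put

$$R=\lceil16\varepsilon^2n\rceil,\qquad \kappa=n/R,\qquad\text{so that }\ \varepsilon\sqrt\kappa\le\tfrac14 .$$

We define approximations $\sigma^0,\dots,\sigma^R$ to the sign vector of $z=z_\lambda$. Let $\sigma^0=0$. Let $\sigma^R_j=1$ if $z_j\ge0$, and $\sigma^R_j=-1$ otherwise. For $0<l<R$ let

$$\sigma^l_j=\max\{-1,\min\{1,z_j/\rho\}\},\quad\text{with }\rho>0\text{ chosen so that }\|\sigma^l\|^2=l\kappa. \tag{9}$$

(Such clipped vectors are familiar from interpolation between $\ell_1$ and $\ell_2$.)

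To see that (9) makes sense, note that $R\ge2$ implies $R<32\varepsilon^2n$. Hence $\kappa>50$ and $l\kappa<n-1$. The sum $\sum_j\min(1,z_j^2/\rho^2)$ falls continuously from at least $n-1$ toward zero as $\rho$ grows, and falls strictly once it is below $n-1$. So $\rho$ is unique, and $\sigma^l$ is continuous in $\lambda$ for $l<R$.

Fix an interval $[0,\Lambda]$ having all the corners in its interior. We form partitions $P_0\subseteq\dots\subseteq P_R$ of it. The intervals between consecutive points of a partition are its *steps*.

*Initiation.* $P_0=\{0,\Lambda\}$.

*Recursion.* For $0<l<R$, treat each step $[\tau,\bar\tau]$ of $P_{l-1}$ as follows. Start at $t=\tau$. Find the first later point of the step at which $\sigma^l$ is at distance at least 2 from **both** $\sigma^l(t)$ and $\sigma^l(\bar\tau)$. Insert it, take it as the new $t$, and repeat until there is no such point. By uniform continuity, only finitely many points are inserted. The result is $P_l$.

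*Termination.* Obtain $P_R$ by adding all the corners to $P_{R-1}$.

## 4. EXAMPLE

The usual way to produce many corners is repeated folding, as in Telgarsky's sawtooth functions [12]. It shows why something more is needed here. Let $\beta=\varepsilon/3$, and apply Lemma 2 to

$$\xi_1=\lambda-1,\qquad \xi_{k+1}=\beta|\xi_k|-(\beta/2)^k\quad(k=1,\dots,N-1).$$

On $[0,2]$ the function $\xi_k$ zigzags between $\pm(\beta/2)^{k-1}$. It has slopes $\pm\beta^{k-1}$ and $2^{k-1}$ zeros. The path therefore has $2^N-1$ corners, however small $\varepsilon$ may be. But at a zero of $\xi_k$,

$$\|\Delta\|^2\le2\beta^{2k-2}+4\sum_{j>k}\beta^{2j-2}\le4\beta^{2k-2},$$

so that $T\le\sqrt2\sum_k(2\beta)^{k-1}<3$. Each fold loses more in slope than it gains in number.

In (7), each sweep of a signal from one extreme to the other sets off $K$ pulses. They occur in different components and *at different values of $\lambda$*. Since they never overlap, the signs in $H$ cannot make them cancel, and each drives the entire next layer. The matrix $H$ thus does the work of a matrix of ones, with norm $\sqrt K$ instead of $K$. This saving pays for the smallness of $\varepsilon$.

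## 5. PROOFS

### THE LOWER BOUND

By (7) and (8), $f^l_g=\alpha_l^{-1}\sum_rd_r|\xi^l_{g,r}|$. Hence

$$\xi^1_{g,r}=4KH_{g0}(\lambda-1)-4g-r,$$

$$\xi^{l+1}_{g,r}=\frac2K\sum_{j,i}H_{gj}\,d_i\,|\xi^l_{j,i}|-\alpha_{l+1}(4g+r).$$

This is a system (6). The nonzero blocks of $B$ lie just below the block diagonal, and each equals $(2/K)\,H\otimes(\mathbf 1d')$, where $\mathbf 1$ has four components. Since $\|\mathbf 1d'\|=\sqrt{10}$,

$$\|B\|\le\sqrt{40/K}\le\varepsilon/\sqrt{10}<\varepsilon/3 .$$

The vector $h^1$ is supported on the first layer, where the rows of $B$ vanish, and $\|h^1\|=8K^{3/2}$. Lemma 2 therefore applies, with $\|p\|=8\sqrt2\,K^{3/2}$.

Call a closed interval of $\lambda$ an *$l$-sweep* if, on it, one component of $f^l$ runs linearly from one of the values $\pm1$ to the other with slope $\pm(4K)^l$, while all other components vanish. The interval $[0,2]$ is a 0-sweep.

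On an $(l-1)$-sweep, every $s^l_g$ runs linearly through $[-4K,4K]$ with slope $\pm(4K)^l$, and all the $s^l_g$ have the same absolute value. For each $g$ consider the subinterval on which $4g+1\le s^l_g\le4g+3$. There $f^l_g$ runs linearly between $1$ and $-1$. For $j\ne g$ the number $s^l_j=\pm s^l_g$ lies outside $(4j,4j+4)$, so $f^l_j=0$. The subinterval is thus an $l$-sweep. These $K$ subintervals are disjoint, because the common absolute value distinguishes them. By induction there are $K^l$ disjoint $l$-sweeps.

Each of our $K^{L-1}$ sweeps of level $L-1$ contains $2K$ distinct interior points at which $s^L_g=4g+r$ for some $g$ and some $r\in\{1,3\}$. At such a point $\xi^L_{g,r}$ crosses zero with slope $\pm\alpha_L(4K)^L$. The derivatives of its positive and negative parts both jump by $\alpha_L(4K)^L$. Consequently

$$T\ \ge\ \frac{K^{L-1}\cdot2K\cdot\sqrt2\,\alpha_L(4K)^L}{8\sqrt2\,K^{3/2}}=\sqrt K\;2^{L-1}. \tag{10}$$

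If $n\ge8K$, take $L=\lfloor n/(8K)\rfloor$. Make up the number of variables with uncoupled ones having $C_{jj}=1$ and $p_j=0$. We have

$$n<8K(L+1)\le8K\,2^L,\qquad L>\varepsilon^2n/6400-1 .$$

Hence (10) gives

$$T\ge\sqrt{n/8}\;2^{L/2-1}\ge\tfrac18\sqrt n\;2^{\varepsilon^2n/12800}.$$

If $n<8K$, then $\varepsilon^2n<6400$, and it is enough to attain $T=\sqrt n$. The data $C=I$, $p_j=-1$, $q_j=j$ do so. ∎

### THE UPPER BOUND

We first justify the restrictions made in Section 3. Rescaling $\lambda$ gives $\|p\|=1$. If $\varepsilon>1/40$, the desired bound follows from $T\le4\cdot2^n$.

For a partition $t_0<\dots<t_m$, denote the mean velocities on the $i$-th step by

$$a_i=\frac{x_{t_i}-x_{t_{i-1}}}{h_i},\qquad b_i=\frac{z_{t_i}-z_{t_{i-1}}}{h_i},\qquad h_i=t_i-t_{i-1}.$$

The sum $\sum\|a_{i+1}-a_i\|$ is at most $T$, with equality when all corners are interior points of the partition. For a fixed partition it is continuous in $q$. So it suffices to bound $T$ for a dense set of $q$.

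The left side of (4) maps the vectors having two zero components into finitely many subspaces of dimension at most $n-2$. For $q$ outside finitely many hyperplanes, the line $-q-\lambda p$ misses these subspaces. We may therefore adopt the setting of Section 3.

**LEMMA 3.** *Let $1\le l\le R$.*

*(a) For every $\lambda$, $\|\sigma^l-\sigma^{l-1}\|\le\sqrt\kappa$.*

*(b) Let $z,\sigma$ and $\bar z,\bar\sigma$ be the values of $z_\lambda,\sigma^l$ at two points. Let $J$ be the set of components in which $\sigma^R$ differs at these points. Then $(\sigma-\bar\sigma)'(z-\bar z)\ge0$. If $l=R$ or $\|\sigma-\bar\sigma\|\ge2$, then*

$$(\sigma-\bar\sigma)'(z-\bar z)\ge\|z_J\|+\|\bar z_J\|. \tag{11}$$

Proof: (a) Corresponding components of $\sigma^l$ and $\sigma^{l-1}$ never have opposite signs, and those of $\sigma^l$ are at least as large in absolute value. Thus

$$\|\sigma^l-\sigma^{l-1}\|^2\le\|\sigma^l\|^2-\|\sigma^{l-1}\|^2=\kappa .$$

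(b) For $l=R$ the left side of (11) is $2\sum_{j\in J}(|z_j|+|\bar z_j|)$, and both claims follow.

For $l<R$ use (9) to write $z=\rho\sigma+\nu$. Here $\nu_j=0$ unless $\sigma_j=\pm1$, and always $\nu_j\sigma_j=|\nu_j|$. Put $\delta=\sigma-\bar\sigma$. Since $\|\sigma\|=\|\bar\sigma\|$, we have $\delta'\sigma=\|\delta\|^2/2$. Also $\nu_j\delta_j\ge0$ for all $j$. For $j\in J$ we have $\sigma_j\bar\sigma_j\le0$, whence $|\sigma_j|\le|\delta_j|$ and $\nu_j\delta_j\ge|\nu_j|$. Therefore

$$\delta'z\ge\tfrac12\rho\|\delta\|^2+\sum_{j\in J}|\nu_j|,\qquad \|z_J\|\le\rho\|\delta\|+\sum_{j\in J}|\nu_j|.$$

So $\delta'z\ge0$, and $\delta'z\ge\|z_J\|$ if $\|\delta\|\ge2$. Exchange the two points and add. ∎

Let $J_i$ be the set $J$ for the two ends of the $i$-th step of $P_l$. We attach two sums to this partition:

$$E_l=\sum_i\frac{\|(z_{t_{i-1}})_{J_i}\|+\|(z_{t_i})_{J_i}\|}{h_i},\qquad G_l=\sum_i\big(\sigma^l(t_i)-\sigma^l(t_{i-1})\big)'b_i .$$

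Each norm in the numerator is at most $\|z_{t_i}-z_{t_{i-1}}\|$, and $\|b_i\|\le2$ by Lemma 1. Hence $E_0\le4$. Also $G_0=0$.

**LEMMA 4.** *On the partition $P_l$,*

$$\sum_i\|a_{i+1}-a_i\|\le\frac{E_l}{1-\varepsilon},\qquad \sum_i\|b_{i+1}-b_i\|\le\frac{\varepsilon E_l}{1-\varepsilon}.$$

Proof: By (4), $b_i+Ma_i=-p$. Thus

$$\|b_{i+1}-b_i\|\le\varepsilon\|a_{i+1}-a_i\|. \tag{12}$$

Let $\Pi_i$ be the projection onto the coordinates in which $z_{t_i}$ is non-negative, so that $x_{t_i}=\Pi_iz_{t_i}$. Then

$$a_{i+1}-\Pi_ib_{i+1}=\frac{(\Pi_{i+1}-\Pi_i)z_{t_{i+1}}}{h_{i+1}},\qquad a_i-\Pi_ib_i=\frac{(\Pi_i-\Pi_{i-1})z_{t_{i-1}}}{h_i}.$$

The norms of the right-hand sides, summed over $i$, total at most $E_l$. Subtracting the two equations therefore gives

$$\sum\|a_{i+1}-a_i\|\le\sum\|b_{i+1}-b_i\|+E_l .$$

Together with (12), this proves both inequalities. ∎

**LEMMA 5.** *For $1\le l\le R$,*

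$$E_l\le G_l+E_{l-1}, \tag{13}$$

$$G_l\le G_{l-1}+4\sqrt n+\tfrac12E_l . \tag{14}$$

Proof: By Lemma 3 every term of $G_l$ is non-negative. For $l=R$, (11) holds on every step, which gives (13).

Let $l<R$. If a step of $P_{l-1}$ was subdivided, the values of $\sigma^l$ at the two ends of each of its parts are at distance at least 2. This includes the last part, because of the second requirement in the recursion. Hence (11) holds on all these parts. A step which was not subdivided contributes the same amount to $E_l$ as to $E_{l-1}$. This proves (13).

For (14), observe that the values of $\sigma^{l-1}$ on a step of $P_{l-1}$ form a set of diameter at most 8. This is trivial for $l=1$. For $l>1$ the set is connected, and by construction it lies in the union of two closed balls of radius 2.

Let $\gamma$ agree with $\sigma^{l-1}$ at the points of $P_{l-1}$ and be linear between them. Put $\theta=\sigma^l-\gamma$. By Lemma 3(a) and the observation just made,

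$$\|\theta\|\le\sqrt\kappa+8\ \text{ everywhere},\qquad \|\theta\|\le\sqrt\kappa\ \text{ at }0\text{ and }\Lambda .$$

Sum over the steps of $P_l$ which make up one step $[\tau,\bar\tau]$ of $P_{l-1}$. Since $\gamma$ is linear there,

$$\sum_i\big(\gamma(t_i)-\gamma(t_{i-1})\big)'b_i=\frac{\big(\sigma^{l-1}(\bar\tau)-\sigma^{l-1}(\tau)\big)'(z_{\bar\tau}-z_\tau)}{\bar\tau-\tau}.$$

This is the corresponding term of $G_{l-1}$. Summation by parts over all of $P_l$ now gives

$$\begin{aligned}
G_l-G_{l-1}&=\sum_{i=1}^m\big(\theta(t_i)-\theta(t_{i-1})\big)'b_i\\
&=\theta(\Lambda)'b_m-\theta(0)'b_1-\sum_{i=1}^{m-1}\theta(t_i)'(b_{i+1}-b_i)\\
&\le4\sqrt\kappa+\frac{(\sqrt\kappa+8)\,\varepsilon}{1-\varepsilon}\,E_l ,
\end{aligned}$$

where the last line uses Lemma 4. As $\varepsilon\sqrt\kappa\le1/4$ and $\varepsilon\le1/40$, the coefficient of $E_l$ is less than $1/2$. Finally $\kappa\le n$. ∎

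It remains to solve the recursion. Substituting (13) in (14) gives

$$G_l\le2G_{l-1}+E_{l-1}+8\sqrt n .$$

Using (13) once more,

$$E_l+G_l\le4(E_{l-1}+G_{l-1})+16\sqrt n .$$

Hence $E_R\le4^R\big(4+\tfrac{16}3\sqrt n\big)\le10\sqrt n\,4^R$. Since $P_R$ contains every corner, Lemma 4 yields

$$T\le2E_R\le80\sqrt n\;2^{32\varepsilon^2n}.$$

This completes the proof of Theorem 1. ∎

## 6. COMPUTATION

For problem (1), Wolfe's method works with the system

$$Cx-v+SZ=-q-\lambda p,\qquad x,v,Z\ge0,$$

under the side condition $v'x=0$. Here $S$ is a diagonal matrix of signs and $Z$ holds the artificial variables. Any such $x$ solves (1) with $q+SZ$ in place of $q$. Lemma 1 then gives

$$\|x-x_\lambda\|\le2\sum_jZ_j .$$

The objective $2\sum Z_j$ therefore satisfies (5). Its minimum is zero for every $\lambda$, so that with the side condition the spread is zero.

Without the side condition, Theorems 1 and 2 show that the spread must in the worst case reach

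$$\tfrac18\|p\|\sqrt n\;2^{\varepsilon^2n/12800},$$

whatever variables and constraints are added, and that the order of the exponent is correct. The lower bound holds even if the linear program is designed for one particular $C$, $p$ and $q$. By restriction to a line, it also holds for a program which accepts every linear term on its right-hand side. The data of the example are dyadic rationals of $O(L\log K)$ digits each.

The result has three limits. It concerns exact formulations: the corners responsible for (10) are very close together, and a coarse approximation may ignore them. The upper bound is proved for sign constraints and one parameter, not for general equations $Ax=b$. Finally, we have not optimized the constants, and the best coefficient of $\varepsilon^2n$ in the exponent remains open.

## REFERENCES

[1] Wolfe, P., The Simplex Method for Quadratic Programming, RAND Paper P-1205; Econometrica 27, 382–398 (1959).

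[2] Murty, K. G., Computational Complexity of Parametric Linear Programming, Math. Programming 19, 213–219 (1980).

[3] Gärtner, B., M. Jaggi and C. Maria, An Exponential Lower Bound on the Complexity of Regularization Paths, arXiv:0903.4817.

[4] Mairal, J. and B. Yu, Complexity Analysis of the Lasso Regularization Path, Proc. 29th International Conference on Machine Learning (2012).

[5] Allamigeon, X., P. Benchimol, S. Gaubert and M. Joswig, Log-Barrier Interior Point Methods Are Not Strongly Polynomial, SIAM J. Appl. Algebra Geom. 2, 140–178 (2018).

[6] Mangasarian, O. L., Characterization of Linear Complementarity Problems as Linear Programs, Math. Programming Study 7, 74–87 (1978).

[7] Hempel, A., P. J. Goulart and J. Lygeros, Every Continuous Piecewise Affine Function Can Be Obtained by Solving a Parametric Linear Program, Proc. European Control Conference, 2657–2662 (2013).

[8] Virtual Extended Formulations from Efficient Optimization, arXiv:2612.21167 (2026).

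[9] Hoffman, A. J., On Approximate Solutions of Systems of Linear Inequalities, J. Res. Nat. Bur. Standards 49, 263–265 (1952).

[10] Veselý, L. and L. Zajíček, Delta-Convex Mappings between Banach Spaces and Applications, Dissertationes Math. 289 (1989).

[11] Mangasarian, O. L. and R. R. Meyer, Absolute Value Equations, Linear Algebra Appl. 419, 359–367 (2006).

[12] Telgarsky, M., Benefits of Depth in Neural Networks, Proc. 29th Conference on Learning Theory (2016).
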